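# Learning Linear Recurrences with Polynomial Coefficients from Few Randomly Selected Terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We present KRILL, an algorithm that induces the recursive definition of a numerical sequence from terms lying many recursive steps apart. Its targets are rational sequences defined by a linear recurrence with polynomial coefficients, of any order and degree, whose first and last coefficients have no nonnegative integer roots. Each example is an exact term with index drawn uniformly below $N$, where $N$ exceeds a small polynomial in the order and degree. Let $s$ be a given bound on the target's size. For every fixed $\varepsilon>0$, we prove that $N^{\varepsilon}\,\mathrm{poly}(s)$ examples and $\mathrm{poly}(N,s)$ time suffice to recover the whole sequence with probability 9/10. With quasipolynomial time, $(s+\log N)^{O(\log\log N)}$ examples suffice. The proof rests on a local normal form for such recurrences, with bounds that are uniform in the recurrence.

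## 1 MOTIVATION

This paper starts from the work of Aha, Lapointe, Ling, and Matwin (1994), whose system CRUSTACEAN induces a recursive clause and its base clause from a handful of random examples. It inverts many resolution steps at once by finding structure repeated inside terms. One of their ten targets is *factorial*. Its examples leave the product unevaluated, as in 4\*(3\*(2\*1)), so each displays its own derivation. If the example says 24 instead, that evidence is gone. We ask whether a small random training set is still enough.

We study this question for linear recurrences with polynomial coefficients, whose solutions are called P-recursive or holonomic sequences. They include the factorials and the Fibonacci, Catalan, derangement, and Apéry numbers. For exact examples with uniformly selected indices below $N$, and under the conditions of Section 2.1, we prove the following:

1. For every fixed $\varepsilon>0$, polynomial time suffices when the number of examples is $N^\varepsilon$ times a polynomial in the target's size $s$.
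2. Quasipolynomial time suffices with $(s+\log N)^{O(\log\log N)}$ examples.
3. In both cases, with probability 9/10, the output is correct at every index. This includes the base cases, which are usually not sampled.

The two familiar methods do not give such bounds. Enumerating all recurrences needs few examples but takes time exponential in the target's size. Substituting examples into a recurrence with unknown coefficients is fast, but each equation for a recurrence of order $r$ needs $r+1$ consecutive terms. Among $m$ random examples, the expected number of such runs is at most $m^{r+1}/N^r$. That method therefore needs about $N^{1-1/(r+1)}$ examples before it can start.

KRILL instead reconstructs consecutive terms numerically. We show that, on a suitable long interval, every solution is extremely close to a sum of a few waves whose phases have short descriptions. These waves can be found from scattered examples. Lattice reduction then eliminates wrong recurrences. An exponentially small part of the sequence may be invisible at first, so KRILL uses each surviving wrong recurrence to cancel the larger parts and look again.

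Section 2 describes KRILL, states three constraints on its search, and derives our theorem from them. Section 3 proves the constraints. Section 4 discusses related work, and Section 5 lists open questions.

## 2 THE KRILL ALGORITHM

### 2.1 DESCRIPTION

Let $S$ be the shift, $Sw(n)=w(n+1)$, and let $\Delta=S-1$. A target is a sequence $u$ defined by base clauses BC and a recursive clause RC:

$$\begin{aligned} BC&:\quad u(0),\dots,u(r-1)\in\mathbb Q,\\ RC&:\quad Pu(n)=0\ \ (n\ge0),\qquad P=\sum_{j=0}^r p_j(n)S^j .\end{aligned}$$

The $p_j$ are integer polynomials of degree at most $d$. Their coefficients, and the numerators and denominators of the base values, are at most $2^h$ in absolute value. We require

$$p_0(n)\,p_r(n)\neq0\quad\text{for all integers } n\ge0. \tag{1}$$

The condition on $p_r$ makes RC a definition. The condition on $p_0$ lets later terms determine the base values.

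An example is a pair $(n,u(n))$, with $n$ drawn independently and uniformly from $\{0,\dots,N-1\}$. We assume $N\ge 2r(rd+1)$. KRILL is given $r,d,h,N$ and an integer $t$ with $2\le t\le\log N$, which trades examples for time. Logarithms are binary.

Put $\beta=r+d+h+\lceil\log N\rceil$. We write *poly* for $\beta^{O(1)}$ and $X\lesssim Y$ for $X\le e^{\rm poly}Y$. A quantity is *moderate* if its modulus is $\lesssim1$. Set

$$L=\beta^{c},\qquad W=\lfloor N^{1-1/t}/L^{c'\log t}\rfloor,$$

where $c$ and $c'$ are sufficiently large absolute constants. The exponents hidden in *poly* and $\lesssim$ never depend on $c$, so any fixed power of $2^{-L}$ outweighs a moderate factor. Except in one easy case, treated in Section 2.3, we assume for a still larger constant $c''$ that

$$N^{1-1/t}\ge L^{c''\log t}. \tag{2}$$

Let $I$ be an interval of $W$ integers with midpoint $a$.

- $I^+$ is the concentric interval five times as long, and $\mathbb D_I$ is the complex disc with center $a$ and radius $10W$.
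- A *grid polynomial* is a real polynomial of degree at most $t$ in $(n-a)/(10W)$ whose coefficients are multiples of $1/N$ of modulus at most $N^3$. There are $N^{O(t)}$ of them.
- A *phase* is a grid polynomial $\theta$ with $|\theta''|\le1/W$ throughout the real segment spanned by $I$.

We identify integer operators of order at most $r$ and degree at most $d$ with vectors in $\mathbb Z^D$, where $D=(r+1)(d+1)$. Put $b=2^{h+1}D$. A nonzero such operator is *admissible* if its Euclidean norm is at most $2^Db$. "$Gz=0$ on $I^+$" means that the equation holds whenever all terms it involves lie in $I^+$.

Table 1 gives the algorithm. It maintains a lattice $\Gamma$ that should contain $P$. A *batch* consists of $(N/W)L^{O(1)}$ unused examples. The procedure Fit is supplied by Lemma 3.

Table 1: KRILL inputs random examples and outputs base clauses and a recursive clause

```
KRILL
 1. Γ ← Z^D, with its standard basis
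 2. WHILE Refute(Γ,G) returns a lattice for some basis vector G:
      Γ ← that lattice
 3. Let G_1, G_2, ... be the basis of Γ, and q_i the coefficient
    of S^r in G_i
 4. Solve for u(0),...,u(N-1), using the equations G_i u = 0
    and one more batch
 5. Output: u(0),...,u(r-1) and the operator Σ q_i G_i

Refute(Γ,G)
 1. Draw batches E1, E2, E3
 2. ∀ I with I+ ⊂ [0,N), ∀ grid polynomials ψ:
      Find z with Gz = 0 on I+ and |u-z| ≤ e^ψ on E1 ∩ I+
        (skip this I and ψ if there is none)
      ∀ (J,y) ∈ Fit((u-z)e^(-ψ), E2 ∩ I):
        ũ ← z + e^ψ Re y
        IF |u-ũ| ≤ 2^(-L/11) e^ψ on E3 ∩ J, AND
           Cut(Γ,ũ,ψ,n) has lower rank than Γ
           for every n with [n-r,n+2r] ⊂ J
        THEN return Cut(Γ,ũ,ψ,n) for a random such n
 3. Return failure
```

To define Cut, let $\tau_n=2^{-L/12}\max_{-r\le i\le2r}e^{\psi(n+i)}$ and give $\Gamma$ the Euclidean norm

$$\|M\|_*^2=\|M\|^2+\sum_{|i|\le r}\left(\frac{M\tilde u(n+i)}{3rDN^d\,\tau_n}\right)^2 .$$

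The algorithm of Lenstra, Lenstra, and Lovász (1982) finds in polynomial time a basis $v_1,v_2,\dots$ whose Gram–Schmidt vectors $v_i^*$ satisfy $\|v_j\|_*^2\le2^{i-1}\|v_i^*\|_*^2$ for $j\le i$. Cut computes this basis and repeatedly deletes the last vector while its Gram–Schmidt length exceeds $b$. The remaining vectors have $\|\cdot\|_*\le2^Db$, so they are admissible. They generate every vector of $\Gamma$ with $\|\cdot\|_*\le b$, because a vector whose last nonzero coordinate is the $i$th has length at least $\|v_i^*\|_*$.

Real numbers are computed to $N^{O(1)}$ bits. In the linear program for $z$, we replace $e^\psi$ by a rational number between $e^\psi$ and $2e^\psi$. All other tests have enough slack to absorb rounding.

### 2.2 CONSTRAINTS

Three facts restrict what Refute must search. Call a function on $I$ *sparse* if it is everywhere within $2^{-L/2}$ of a sum of at most $2r$ terms $a_je^{i\theta_j}$, where each $\theta_j$ is a phase and each $a_j$ is analytic and bounded by $e^{40L}$ on $\mathbb D_I$.

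**Lemma 1 (Vanishing constraint).** *Let $G$ be an integer operator of order at most $r$ and degree at most $d$. If $Gu$ vanishes at $2r^2d+r$ consecutive nonnegative integers, it vanishes at all of them. If $G$ is admissible, then $Gu$ is annihilated by a nonzero integer operator $H$ of order at most $r$, degree at most poly, and moderate coefficients.*

**Lemma 2 (Shape constraint).** *Assume (2). Let $G$ be admissible, with $Gu$ not identically zero. Then there are an interval $I$ with $I^+\subset[0,N)$ and a grid polynomial $\psi$ with the following properties:*

1. *For $n\in I$, $\ \max_{-r\le i\le2r}e^{\psi(n+i)}\lesssim\max_{|i|\le r}|Gu(n+i)|$.*
2. *Some real $z$ satisfies $Gz=0$ and $|u-z|\le e^\psi$ on $I^+$.*
3. *If $Gz=0$ on $I^+$, and $|u-z|\le2e^\psi$ at $2r$ consecutive points in each outer fifth of $I^+$, then $(u-z)e^{-\psi}$ is sparse on $I$.*

**Lemma 3 (Search constraint).** *Assume (2). There is a randomized procedure Fit that reads a function $f$ at $L^{O(1)}$ independent uniform points of $I$ and runs in time $N^{O(t)}$. It outputs $L^{O(1)}$ pairs $(J,y)$, where $J\subset I$ is an interval of length at least $W/L^{20}$. If $f$ is sparse, then with probability $1-O(1/L)$ some pair satisfies $|f-y|\le2^{-L/10}$ throughout $J$.*

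### 2.3 COMPLETENESS THEOREM

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $u$ be a target satisfying (1), let $N\ge2r(rd+1)$, and let $2\le t\le\log N$. From*

$$m=N^{1/t}\,\beta^{\,C\log t}$$

*uniformly selected exact examples, and in time $N^{Ct}\beta^C$, KRILL outputs, with probability at least $9/10$, base values and a recurrence of order $r$ and degree at most $2d$ that define $u(n)$ for every $n\ge0$.*

A constant $t>1/\varepsilon$ gives the first claim of Section 1, and $t=\lfloor\log N\rfloor$ gives the second.

**Proof of Theorem 1:**
Assume (2) first. We show that Refute keeps $P$ in the lattice, then that it succeeds against every wrong operator, and then that the output is correct. The rank falls at each success, so there are $O(D^2)$ calls. The batch size ensures, with failure probability at most $1/L$, that a batch has the required $L^{O(1)}$ points in every interval of length $W/L^{20}$.

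*The target is kept.* A call considers $N^{O(t)}$ functions $\tilde u$, all independent of $E_3$. By a union bound, with probability $1-O(1/L)$, each one that passes the test on $E_3$ satisfies $|u-\tilde u|\le2^{-L/12}e^\psi$ on all but a fraction $1/L$ of its interval $J$. So with probability $1-O(r/L)$, the random $n$ satisfies $|u-\tilde u|\le\tau_n$ on $[n-r,n+2r]$. Since $P\tilde u=P(\tilde u-u)$, we then have $\|P\|_*\le2\|P\|\le b$, and Cut keeps $P$.

*Wrong operators are refuted.* Suppose $Gu$ is not identically zero, and take $I$ and $\psi$ from Lemma 2. The linear program is feasible by Property 2. Its solutions lie in a space of dimension at most $r+d$. As $z$ ranges over that space, the set of points of $I^+$ at which the inequality fails takes $N^{O(r+d)}$ values, by the face count for a hyperplane arrangement. With probability $1-O(1/L)$, every such set that misses $E_1$ has fewer than $W/L$ points. Property 3 then applies to the computed $z$. By Lemma 3, with probability $1-O(1/L)$, some $\tilde u$ has error at most $2^{-L/10}e^\psi$ throughout $J$.

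This $\tilde u$ passes the test on $E_3$. Suppose Cut deleted no vector for some $n$. Then $G$ is an integer combination of vectors with $\|\cdot\|_*\le2^Db$, and Cramer's rule shows that the multipliers are moderate. Hence $|G\tilde u(n+i)|\lesssim\tau_n$, and so $|Gu(n+i)|\lesssim\tau_n$, for $|i|\le r$. This contradicts Property 1. Thus Refute returns a lattice.

*The output is correct.* The failure probabilities so far sum to $O(rD^2/L)<1/20$. Outside these events, the final lattice contains $P$, and every $G_i$ annihilates $u$. Since $p_r$ is a combination of the $q_i$, they have no common nonnegative integer root. The output operator therefore annihilates $u$ and has leading coefficient $\sum q_i(n)^2>0$ at every integer $n\ge0$.

Any two solutions in Step 4 differ by a solution of $Pw=0$ that vanishes on the last batch. By (1), a nonzero solution is nonzero at one of any $r$ consecutive indices. So each example, with probability at least $1/(2r)$, lowers the dimension of the space of such differences, until it is zero. Step 4 thus recovers the base values with probability at least $19/20$.

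The number of examples is $(N/W)L^{O(1)}=N^{1/t}\beta^{O(\log t)}$. The time is $N^{O(t)}$, since (2) gives $L\le N$.

If (2) fails, then $m\ge10N\log N$ for large $C$, and the first $10N\log N$ examples contain every index with probability at least $9/10$. In this case KRILL replaces Step 2 by computing an integer basis of the space of operators that annihilate the data. This space contains $P$. By Lemma 1 and the bound on $N$, its members annihilate $u$. The output is correct as before. ■

## 3 ANALYSIS

### 3.1 THE VANISHING CONSTRAINT

**Proof of Lemma 1:**
Let $Y(n)=(u(n),\dots,u(n+r-1))^T$, and let $A(z)$ be the companion matrix of $P$. By (1), $A(n)$ is defined and invertible for integers $n\ge0$, and $Y(n+1)=A(n)Y(n)$. We have $Gu(n+i)=\rho_i(n)Y(n)$ for rational row vectors with $\rho_{i+1}(z)=\rho_i(z+1)A(z)$. Multiplying $\rho_i$ by $p_r(z)\cdots p_r(z+i)$ gives integer polynomials of degree at most $(i+2)d$.

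Let $k\le r$ be the first index for which $\rho_k$ depends on its predecessors over $\mathbb Q(z)$. Cramer's rule turns this dependence into $H$, with the stated bounds.

For generic $z$, let $K(z)$ be the common kernel of $\rho_0,\dots,\rho_{k-1}$. The dependence gives $A(z)K(z)=K(z+1)$. A rational map from the line to a Grassmannian extends continuously to every point. With this extension, $A(n)K(n)=K(n+1)$ and $\rho_0(n)K(n)=0$ for all integers $n\ge0$.

Some nonzero $k\times k$ minor of the rows has numerator of degree at most $2r^2d$. So a run of $2r^2d+r$ zeros contains an $n$ at which the rows have rank $k$ and annihilate $Y(n)$. Then $Y(n)\in K(n)$. This propagates to all $n\ge0$, so $Gu$ vanishes identically. ■

### 3.2 THE SHAPE CONSTRAINT

In the next three claims, discs have integer centers. To *shrink* a disc is to replace it by a disc in its middle half whose radius is smaller by a factor $L^{O(1)}$. We shrink $O(\log t)$ times. By (2), all radii exceed any fixed power of $L$, and shifts of $z$ by $O(r)$ are absorbed in shrinking.

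A function $f$ is *negligible* on a disc if $|f|\le e^{-L}$ there. It is *flat* on a disc with center $a$ if $f(a)\ne0$ and $|f/f(a)-1|\le1/L$ there.

**Claim #1: Bounded analytic functions become flat or negligible.** *Let $L^{O(1)}$ analytic functions be bounded by $e^B$ on a disc, where $L\le B\le L^{O(1)}$. After shrinking, each is flat or negligible. Those exceeding $e^{-B}$ in modulus at the original center are flat.*

*Proof.* Rescale to the unit disc. A function bounded by $e^{-B}$ on $|z|\le1/10$ is negligible there. For any other $f$, choose $z_0$ in that disc with $|f(z_0)|>e^{-B}$.

By Jensen's formula, $f$ has $O(B)$ zeros $z_l$ within $1/2$ of $z_0$. The quotient $g=f/\prod(z-z_l)$ has no zeros there, is at most $e^{O(B)}$ by the maximum principle, and has $|g(z_0)|\ge e^{-B}$. The Borel–Carathéodory inequality gives $|g'/g|=O(B)$ on $|z|\le1/10$.

Choose a new center in $[-1/20,1/20]$ at distance $L^{-O(1)}$ from all the zeros removed from all the functions. Near it, $|f'/f|\le L^{O(1)}$, which gives flatness on a disc of radius $L^{-O(1)}$. ■

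The *symbol* of an operator $M=\sum m_j(z)S^j$ is $M(z,x)=\sum m_j(z)x^j$. By Newton's difference formula, the symbol of a product of operators is

$$A\#B=\sum_{i\ge0}\frac{x^i\,\partial_x^iA}{i!}\;\Delta_z^iB. \tag{3}$$

For nonzero $x,y$, let $\mathrm{dist}(x,y)$ be the least $|\xi|$ with $x=ye^\xi$. Call an operator *$\eta$-narrow* on a disc if it equals $f\,e^{\varphi}Me^{-\varphi}$, where:

- $f$ and $1/f$ are analytic and moderate;
- $\varphi$ is analytic, with $|\varphi'|\le{\rm poly}$;
- $M$ is monic with analytic coefficients, and for every $z$ all roots of $M(z,\cdot)$ are within distance $\eta$ of $1$.

The next claim is the main step. It requires no separation between roots.

**Claim #2: Narrow operators factor into narrower ones.** *Let at most $2r$ operators, of orders between $1$ and $r$, be $\eta$-narrow on a disc of radius $R$, where $1/R\le\eta\le{\rm poly}$. After shrinking to a radius $R'$, each is a product of $\eta'$-narrow operators with $\eta'R'=\sqrt{\eta R}$, plus an operator of lower order with coefficients $\lesssim e^{-L}$.*

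*Proof.* It suffices to factor the monic operators $M$. We describe the construction for one of them, of order $s$, and apply Claim #1 to all of them together.

*Making the roots analytic.* At the center, the discriminant of $M+\epsilon$ is a polynomial in $\epsilon$ of degree $s-1$ with leading coefficient $\pm s^s$. So some $\epsilon$ of modulus $e^{-L}$ makes it exceed $e^{-rL}$ in modulus. Replace $M$ by $M+\epsilon$. Each new root differs from an old one by at most $e^{-L/r}$, so the roots stay within distance $2\eta$ of $1$.

By Claim #1 we may assume that the discriminant has no zeros. The roots $\lambda_i(z)$ are then analytic. Shrink again, to a radius $R_1$, so that each $1-\lambda_i/\lambda_j$ is flat or negligible. The harmonic functions $\ln|\lambda_i|$ were bounded by $2\eta$ on the larger disc, so

$$|\lambda_i'/\lambda_i|\le\kappa:=\eta/R_1 .$$

Put $\gamma=L^{20}\sqrt\kappa$, which is less than $1/L$. We will obtain $4r\gamma$-narrow factors. Since $4r\gamma\le L^{O(1)}\sqrt{\eta/R}$, a last shrinking then gives the claim. We may assume $\gamma<\eta$, since otherwise $M$ itself qualifies. Thus $\gamma/\kappa<R_1$.

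*Clusters and norms.* Join two roots if their distance at the center $a$ is at most $\gamma$, and call the connected components *clusters*. Throughout the disc, joined roots stay within $2\gamma$, and different clusters stay $\gamma/2$ apart. Let $M_c^0=\prod_{i\in c}(x-\lambda_i)$ for each cluster $c$. For $1\le\rho\le2$ define

$$\Omega_\rho=\{(z,x):\ |z-a|<R_1/\rho,\ \ \mathrm{dist}(x,\lambda_i(z))>\rho\gamma/10\text{ for all }i\}.$$

Each symbol $A$ below belongs to a set of clusters. Let $A^0$ be the product of their $M_c^0$, and put $\|A\|_\rho=\sup_{\Omega_\rho}|A/A^0|$.

Let $\delta=L^{-2}$. From a point of $\Omega_{\rho+\delta}$ we can multiply $x$ by $1+\zeta$ with $|\zeta|\le\delta\gamma/20$, or move $z$ by up to $\delta\gamma/(20\kappa)$, without leaving $\Omega_\rho$. Either move changes each $x-\lambda_i$ by a factor $1+O(\delta)$. By Cauchy's estimates, the $i$th term of (3) is therefore at most

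$$4\,i!\,\big(800\kappa/(\delta\gamma)^2\big)^i\,\|A\|_\rho\|B\|_\rho\,|A^0B^0| .$$

Since $i\le r$ and $\kappa/(\delta\gamma)^2=L^{-36}$, symbols belonging to disjoint sets of clusters satisfy

$$\|A\#B-AB\|_{\rho+\delta}\le L^{-30}\|A\|_\rho\|B\|_\rho. \tag{4}$$

If $E$ has degree less than $s$ in $x$, write $E/M=\sum_cU_c/M_c^0$ in partial fractions. Each term is a Cauchy integral over the boundary of the $(\rho+\delta/2)\gamma/10$-neighborhood of its cluster. In the metric dist, this contour has length $O(r\gamma)$ and lies at least $\delta\gamma/20$ from the points of $\Omega_{\rho+\delta}$ over the same $z$. Hence

$$\|U_c\|_{\rho+\delta}\le L^3\|E\|_\rho. \tag{5}$$

*Factoring.* Start with $M_c=M_c^0$ for the clusters $c=1,\dots,q$. In each round, form $E=M-M_1\#\cdots\#M_q$ and add its numerator $U_c$ to each $M_c$. The factors remain monic.

By (4), initially $\|E\|\le L^{-29}$. As long as $\|E\|$ falls by a factor of three per round, (5) keeps $\|M_c-M_c^0\|\le L^{-25}$. The change in the product during a round telescopes into $q$ products, the $c$th having $U_c$ in position $c$. By (4), this product differs from $U_c\prod_{c'\ne c}M_{c'}^0$ by $O(rL^{-25})\|U_c\|$. The latter expressions sum to $E$. So the new error has norm $O(r^2L^{-22})\|E\|\le\|E\|/3$, as required.

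A round increases $\rho$ by at most $(r+1)\delta$, so we can run $L$ rounds. Cauchy's estimate on $|x|=e^{2\eta+1}$ then shows that $E$ has coefficients $\lesssim e^{-L}$. By Rouché's theorem, all roots of $M_c$ lie within $\gamma/5$ of cluster $c$.

*Recentering.* Fix a root $\lambda$ of cluster $c$, and choose $\varphi$ with $e^{\varphi'}=\lambda$ and $|\varphi'|=O(\eta+1)$. Put

$$g(j)=\exp\big(\varphi(z+j)-\varphi(z)-j\varphi'(z)\big).$$

Since $|\varphi''|\le\kappa$, we have $|g(j)|\le2$ for complex $|j|\le\kappa^{-1/2}$. So $|\Delta^ig(0)|\le2\,i!\,(2\sqrt\kappa)^i$ for $i\le r$. With $y=\lambda(z)x$, the symbol of $e^{-\varphi}M_ce^{\varphi}$ is

$$\sum_{i\ge0}\Delta^ig(0)\,\frac{y^i\,\partial_y^iM_c(z,y)}{i!}.$$

If $y$ is at distance at least $\gamma$ from all roots of $M_c$, then $|y^i\partial_y^iM_c|\le(2r/\gamma)^i|M_c|$. The term $i=0$ then dominates, so the symbol is nonzero. It is also nonzero at $x=0$. Its roots $x$ therefore lie within $4r\gamma$ of $1$. Dividing by its leading coefficient shows that $M_c$ is $4r\gamma$-narrow. ■

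One application adds $O(\eta+1)$ to the bound on $|\varphi'|$ and multiplies the bounds on $f^{\pm1}$ by $e^{O(r(\eta+1))}$. We may therefore iterate the claim $O(\log t)$ times with uniform meanings of *poly* and *moderate*.

Now let $G$ be as in Lemma 2. Multiplying on the left by a power of $S^{-1}$, assume that its coefficient of $S^0$ is nonzero. This shifts $Gu$ by at most $r$ places, which Property 1 allows for. Take $H$ from Lemma 1, shifted and normalized in the same way. It has positive order, since otherwise $Gu$ would vanish identically by Lemma 1. Put $k=\mathrm{ord}\,G+\mathrm{ord}\,H\le2r$.

**Claim #3: The solutions have a basis of waves.** *There are a disc of radius $R=N/L^{O(\log t)}$ with real diameter in $[N/8,7N/8]$, functions $\varphi_1,\dots,\varphi_k$ analytic on it with $|\varphi_j'|\le{\rm poly}$, and a disc $\mathbb D$ of radius $RN^{-1/t}/L^{O(1)}$ in its middle half, with the following properties.*

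*Let $\psi_j$ be the analytic function equal to $\mathrm{Re}\,\varphi_j$ on the real axis. Each $\psi_i'-\psi_j'$ is flat or negligible on $\mathbb D$. The solutions of $HGw=0$ have a basis $w_1,\dots,w_k$ whose first $\mathrm{ord}\,G$ members solve $Gw=0$. At integers $n\in\mathbb D$,*

$$w_j(n)=e^{\varphi_j(n)}\big(g_j(n)+O(2^{-L})\big), \tag{6}$$

*with $g_j$ analytic and moderate on $\mathbb D$. Every $w=\sum c_jw_j$ satisfies*

$$\max_j|c_je^{\varphi_j(n)}|\lesssim\max_{0\le i<k}|w(n+i)|,\qquad \max_{j>\mathrm{ord}\,G}|c_je^{\varphi_j(n)}|\lesssim\max_{0\le i<r}|Gw(n+i)|. \tag{7}$$

*Proof.* Choose a disc of radius $N/{\rm poly}$, with real diameter in $[N/8,7N/8]$, at distance at least $1$ from all roots of the first and last coefficients of $G$ and $H$. These integer polynomials have modulus at least $1$ there, so both operators are poly-narrow. Apply Claim #2 $\lceil\log t\rceil+1$ times. By (2), $\eta\le1$ after each application. We obtain $\eta$-narrow factors on a disc of radius $R=N/L^{O(\log t)}$, and may take $\eta=N^{1/t}/R$. Put $\alpha=4r\eta$.

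*A nearly diagonal system.* A factor of order $s$ has the form

$$fe^\varphi\Big(\Delta^s+\sum_{i<s}b_i\Delta^i\Big)e^{-\varphi},\qquad|b_i|\le(\alpha/2)^{s-i}.$$

Feed $w$ through the factors of $G$ from the right, and feed $Gw$ through those of $H$. For a factor with input $v$ and output $v_{\rm out}$, put $y_i=\alpha^{-i}e^\varphi\Delta^i(e^{-\varphi}v)$. Then

$$y_i(n+1)=e^{\Delta\varphi(n)}\big(y_i(n)+\alpha y_{i+1}(n)\big),\qquad y_s=\frac{v_{\rm out}}{\alpha^sf}-\sum_{i<s}b_i\alpha^{i-s}y_i .$$

Take $y_0,\dots,y_{s-1}$ of every factor as coordinates. Each output is the coordinate $y_0$ of the next factor, or zero at the end of $H$. The exception is that the last outputs of $G$ and $H$ also contain their factorization errors. These are combinations of the respective operator's own coordinates, with coefficients $\lesssim e^{-L}$.

Rescale the coordinates of successive factors by constants with moderate ratios, so that the couplings between factors are at most $\alpha$. We get a system

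$$x(n+1)=\Lambda(n)\,(1+B(n))\,x(n),\qquad \Lambda=\mathrm{diag}(e^{\Delta\varphi_j}),$$

where $B$ is analytic with entries $O(\alpha)$.

The map from $(w(n),\dots,w(n+k-1))$ to $x(n)$ is triangular, analytic, and moderate, with moderate inverse. The same holds for the map from the first $\mathrm{ord}\,H$ values $Gw(n+i)$ to the $H$-coordinates. The equations for the $H$-coordinates contain no $G$-coordinates. All operations below preserve this zero pattern.

*Separating distant exponents.* Put $\sigma_{ij}=1-\Lambda_j/\Lambda_i$. Shrink to a radius $R_2$ on which all $\sigma_{ij}$ and all $\psi_i'-\psi_j'$ are flat or negligible, and take its center as the origin. Choose $\tau=L^{O(1)}\eta$ with $\tau\ge L^{10}\max(\alpha,1/R_2)$. Join $i$ and $j$ when $|\sigma_{ij}(0)|\le\tau$, and call the components *blocks*.

Use the submultiplicative norm $\|\sum f_lz^l\|=\sum|f_l|(R_2/2)^l$, and let $\pi$ truncate a series at degree $2L$. On polynomials of that degree, $\Delta$ has norm $O(L/R_2)$.

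We seek $X$, zero within blocks, and a block diagonal $B_0$ such that

$$(1+B)(1+X)=(1+\tilde X)(1+B_0),\qquad\tilde X=\Lambda^{-1}X(z+1)\Lambda .$$

Within blocks, this defines $B_0$ as the block diagonal part of $B+BX$. Between blocks, put $Y_{ij}=\sigma_{ij}(0)X_{ij}$ and solve the truncated equations

$$Y_{ij}=\pi\Big[\big(1-\sigma_{ij}/\sigma_{ij}(0)\big)Y_{ij}+(1-\sigma_{ij})\Delta X_{ij}+(\tilde XB_0-B-BX)_{ij}\Big].$$

Here $\|X_{ij}\|$ and $\|\tilde X_{ij}\|$ are $O(\|Y_{ij}\|/\tau)$. On the ball $\max\|Y_{ij}\|\le L\alpha$, the right side has Lipschitz constant $O(1/L+L/(\tau R_2)+r\alpha/\tau)$, and its value at zero is $O(\alpha)$. So it has a fixed point. The discarded tail is at most $4^{-L}$ on $|z|\le R_2/4$. Substituting $(1+X)x$ for $x$ therefore replaces $B$ by $B_0+O(r4^{-L})$.

*Removing the couplings within blocks.* In each block, replace all $\varphi_j$ by one of them. This changes $B_0$ to a block diagonal $B_1$ with entries $O(r\tau)$, and $\Lambda$ becomes scalar on each block.

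Now take the series norm at radius $R_3=1/(L\tau)$. On polynomials of degree at most $2L$, the operator $\Delta=\partial\,(1+O(L/R_3))$ has a right inverse $\Sigma$ of norm $O(R_3)$. Hence

$$V=1+\Sigma\,\pi(B_1V)$$

has a block diagonal solution $V=1+O(r^2/L)$. It satisfies $V(z+1)=(1+B_1)V+O(4^{-L})$ on $\mathbb D=\{|z|\le R_3/2\}$. Substituting $Vx$ for $x$ leaves

$$x(n+1)=\Lambda(n)(1+E(n))x(n),\qquad\|E(n)\|\le3^{-L}.$$

*Exact solutions.* Fix $j$ and write $x=e^{\varphi_j}v$. For each $i$, let $\Phi=\varphi_i-\varphi_j$. On the real diameter of $\mathbb D$, the function $\mathrm{Re}\,\Phi$ is monotone or varies by less than $1$. Summing over integers in $\mathbb D$, impose

$$v_i(n)=\delta_{ij}+\sum_{l<n}e^{\Phi(n)-\Phi(l)}(Ev)_i(l),$$

with $-\sum_{l\ge n}$ in place of $\sum_{l<n}$ when $\mathrm{Re}\,\Phi$ is increasing. These equations imply the system. Their kernels are bounded by $e$, so they have a solution $v_i=\delta_{ij}+O(N3^{-L})$.

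If $j$ is a $G$-coordinate, the $H$-coordinates of this solution vanish. Undoing the substitutions gives (6). Since $(1+X)V$ is close to the identity and has the zero pattern above, it also gives (7). ■

**Proof of Lemma 2:**
Write $u=\sum c_jw_j$ on $\mathbb D$. By Lemma 1, some $c_j$ with $j>\mathrm{ord}\,G$ is nonzero. The ratio of two nonzero functions $|c_j|e^{\psi_j}$ is monotone or varies by less than a factor $e$. The middle half of $\mathbb D$ contains more than $k^2$ disjoint intervals of length $5W$. On one of them, which we take as $I^+$, no monotone ratio crosses $1$. So one index $*$ dominates all $j>\mathrm{ord}\,G$ there, up to a factor $e$. For large $c'$ we have $\mathbb D_I\subset\mathbb D$ and $W\le RN^{-1/t}/L$.

On $\mathbb D_I$, the degree $t$ Taylor polynomials of $\varphi_j$ and $\psi_j$ have error at most $R\cdot{\rm poly}\cdot(20W/R)^{t+1}\le1$. Rounding their coefficients gives:

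- phases $\theta_j$ within $O(1)$ of $(\varphi_j-\psi_j)/i$ on $\mathbb D_I$, up to a real constant;
- a grid polynomial $\psi$ within $O(1)$ of $\psi_*+\ln|c_*|+\mu$ on $\mathbb D_I$, where $\mu={\rm poly}$ is chosen next.

The constant term of $\psi$ is within the allowed range. Indeed, by (6) and (7), $|c_*|e^{\psi_*}$ is within a moderate factor of a nonzero value of $Gu$, which is a rational number of at most $N\cdot{\rm poly}$ bits.

Let $z$ be the real part of $\sum_{j\le\mathrm{ord}\,G}c_jw_j$. By (6), Property 2 holds for a suitable $\mu$. Property 1 follows from the second inequality in (7) and $|\psi_*'|\le{\rm poly}$.

For Property 3, write $u-z=\sum c_j'w_j$. By (7), $|c_j'|e^{\psi_j-\psi}\lesssim1$ at a point of each outer fifth. Since $\psi_j-\psi_*$ is monotone or nearly constant, this bound holds throughout $I$.

If $|\psi_j'-\psi_*'|\ge2L/W$ at the midpoint of $I$, flatness gives $|c_j'|e^{\psi_j-\psi}\lesssim e^{-L}$ on $I$, and we drop the $j$th term. Otherwise $|\psi_j'-\psi_*'|\le3L/W$ on $\mathbb D_I$. Then

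$$a_j=c_j'\,g_j\,e^{\varphi_j-\psi-i\theta_j}$$

is analytic and bounded by $e^{40L}$ there. By (6), the total error is $\lesssim2^{-L}$, so $(u-z)e^{-\psi}$ is sparse. ■

### 3.3 THE SEARCH CONSTRAINT

Trying all tuples of $2r$ phases would take time $N^{O(rt)}$. Fit avoids this by choosing phases one at a time.

Take $L^{17}$ disjoint *pieces* of $I$, each consisting of $\ell=\lfloor W/L^{17}\rfloor$ consecutive integers. On a piece with midpoint $n_0$, put

$$x=(n-n_0)/\ell,\qquad\chi=e^{-L^3x^2},\qquad\langle f,g\rangle=\ell^{-1}\sum_n\chi f\bar g .$$

The *band* $(\theta,Q)$ consists of the functions $e^{i\theta+i\nu x}$ with integer $|\nu|\le Q$. Given a list of bands, a *fit* on a piece is a combination of their functions whose coefficients have real and imaginary parts of modulus at most $e^{L^2}$. The piece's *score* is the minimum, over fits $y$, of the average of $\chi|f-y|^2$ at its sample points. This is a convex quadratic program.

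A piece is *finished* if its score is at most $2^{-L/4}$. A phase $\theta$ *helps* an unfinished piece if adding the band $(\theta,L^8)$ multiplies its score by at most $1-1/(4r)$.

Fit starts with an empty list and runs for $L^2$ rounds. In each round it selects the phase $\theta$ that helps the most pieces. It then adds $(\theta,Q)$, where $Q$ is a uniformly random integer in $[L^8,2L^8]$. For every list reached and every piece, it outputs the best fit $y$ on the central interval $J=\{|x|\le L^{-3/2}\}$. The time is $N^{O(t)}$.

**Proof of Lemma 3:**
Let $f_0=\sum a_je^{i\theta_j}$ be the approximation of $f$ in the definition of sparsity. Call its terms and phases *true*.

For two true or listed phases, let $\omega=\theta'-\tilde\theta'-2\pi l$, with the integer $l$ chosen so that $|\omega|\le\pi$ at the midpoint of $I$. Then $|\omega|\le\pi+1$ on $I$. Call a piece *aligned* if each such polynomial $\omega$ is zero or has no root within $10tL^{11}\ell$ of the piece. At most $O(t^2L^{15})$ pieces are not aligned. On an aligned piece,

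$$\omega=\omega(n_0)\big(1+O(L^{-11})\big)\quad\text{for complex }|x|\le4. \tag{8}$$

A *wave* is a true term or a term of a fit. The *frequency* of a wave with phase $\theta$ and offset $\nu$ is $\ell\theta'(n_0)+\nu$, taken modulo $2\pi\ell$. True terms have offset zero. Three facts hold on aligned pieces.

*(a) Waves whose frequencies are at least $L^4$ apart have inner product at most $e^{-L^3/20}$ in modulus.*

The inner product is $\ell^{-1}\sum e^{i\Phi}g$, where $\Phi'=\omega+(\nu-\tilde\nu)/\ell$ and $g$ is the analytic product of $\chi$ and the two amplitudes. By (8), $|e^{i\Delta\Phi}-1|\ge L^4/(C\ell)$ for $|x|\le1$, with $C$ absolute.

Sum by parts $L^3$ times, each time replacing $g$ by a difference of $g/(e^{i\Delta\Phi}-1)$. Start on the $1/10$-neighborhood of the piece in the variable $x$, and give up $1/(10L^3)$ of it at each step. By Cauchy's estimate, each step multiplies the bound on $g$ by $O(1/L)$. Initially $|g|\le e^{L^3/50}$ on this neighborhood, and $|g|\le e^{-L^3/10}$ within $1/10$ of either endpoint. These bounds control the final sum and the boundary terms, respectively.

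*(b) A true term whose frequency is within $Q-L^4$ of the center of a band $(\theta,Q)$ is within $2^{-L}$ of a combination of that band, with coefficients $e^{O(L)}$.*

By (8), the term equals $e^{i\theta+i\nu_0x}g(x)$ at integers, where $|\nu_0|\le Q-L^4+1$ is an integer and $g$ is analytic and $e^{O(L)}$ for $|x|\le4$. As a function of $\zeta=e^{ix}$, $g$ is analytic on $|\zeta-1|\le3/4$. The piece lies in $|\zeta-1|\le1/2$. The Taylor polynomial of degree $O(L)$ in $\zeta-1$ gives the combination.

*(c) For every fit $y$, $\ \max\chi|f_0-y|^2\le L^{O(1)}\|f_0-y\|^2+e^{-L}$.*

Group the waves by chaining frequencies that are less than $L^4$ apart. By (a), different groups are orthogonal up to $e^{-L^2}$. Each group spans $O(L^{10})$ in frequency. By (8), its sum times $\chi^{1/2}$ is a single $e^{i\theta}$ times an analytic function bounded by $e^{O(L^{10})}$ on $|x|\le4$.

That function is within $e^{-L^2}$ of a polynomial of degree $O(L^{10})$ on the piece. By Markov's inequality for derivatives, such a polynomial is at least half its maximum on a fraction $L^{-O(1)}$ of the piece. This proves (c) for each group, and summing over groups proves it in general.

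There are $N^{O(tL^2)}$ lists of at most $L^2+1$ bands, and the fits for each have an $e^{-L}$-net of size $\exp(L^{O(1)})$. By (c), Hoeffding's inequality, and a union bound, $L^{O(1)}$ sample points give the following with probability $1-O(1/L)$. For every list, every piece aligned for it, and every fit,

$$\big(\text{sample average of }\chi|f-y|^2\big)^{1/2}=(1\pm1/L)\,\|f_0-y\|\pm O(2^{-L/2}). \tag{9}$$

Call an aligned piece *regular* if no true frequency is within $L^4$ of an edge of a listed band. Each width is drawn after its phase is selected. So a given piece ever violates this condition with probability $O(rL^2L^4/L^8)$. With probability $1-O(1/L)$, at least half the pieces are therefore regular in every round.

Consider a regular, unfinished piece. Let $v$ be the sum of the true terms whose frequencies lie outside all listed bands. By (b), some fit cancels the other true terms. By (a), $v$ is essentially orthogonal to those terms and to every fit. So (9) shows that the score is $(1+O(1/L))\|v\|^2$.

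Group the terms of $v$ by chaining as before. By (a), some group carries a fraction at least $1/(2r)-O(1/L)$ of $\|v\|^2$, and removing it lowers $\|v\|^2$ by that fraction. The group spans at most $2rL^4$ in frequency. By (b), a band of width $L^8$ about any one of its phases cancels it. Adding a true phase preserves alignment, so (9) shows that this phase helps the piece.

Suppose no regular piece is ever finished. Then in each round some true phase helps at least $L^{17}/(4r)$ pieces, and so does the selected phase. Scores start at $e^{O(L)}$ and never increase, so a piece can be helped only $O(rL)$ times. There can thus be only $O(r^2L)<L^2$ rounds, a contradiction.

Hence some regular piece is finished. For its best fit, (9), (c), and $\chi\ge1/e$ on $J$ give $|f-y|\le L^{O(1)}2^{-L/8}\le2^{-L/10}$ throughout $J$. ■

## 4 RELATED WORK

LOPSTER (Lapointe & Matwin, 1992) and CRUSTACEAN (Aha et al., 1994) read the recursion from the syntax of their examples. KRILL addresses the same problem when arithmetic has been evaluated. Cohen (1995a, 1995b) mapped the distribution-free learnability of constant-depth determinate recursive clauses. His positive results require a bounded number of recursive calls with no output variables and, for two-clause programs, a base-case oracle. Our clauses have any number of calls, all returning values, and no oracle is used. However, our distribution is uniform and our background arithmetic is specific, so the results are incomparable.

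Guessing a P-recurrence from its initial terms is standard in computer algebra (Salvy & Zimmermann, 1994). The closest earlier algorithm is that of Kauers and Koutschan (2022). They use lattice reduction to find recurrences with small integer coefficients from unusually few consecutive terms, and Cut applies their idea to approximate data. Buna-Marginean, Cheval, Shirmohammadi, and Worrell (2023) learn a more general automaton model using membership and equivalence queries. We know of no earlier algorithm that recovers general P-recursive sequences from $N^\varepsilon$ random terms in polynomial time.

For constant coefficients, the problem is spectral compressed sensing. Tang, Bhaskar, Shah, and Recht (2013) and Chen and Chi (2014) recover sums of sinusoids from random terms under separation or incoherence assumptions. Chen, Kane, Price, and Song (2016) interpolate without separation, using sample points chosen by the algorithm. We claim no improvement in that setting. Polynomial coefficients let frequencies and growth rates drift across the whole range, so those results do not apply to our targets.

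Several of our tools are classical. Birkhoff and Trjitzinsky (1933) describe the solutions of a fixed recurrence as $n\to\infty$, and Costin and Costin (1996) justify WKB expansions for slowly varying coefficients. We need bounds that hold for all recurrences of a given size at a finite $N$, with no assumption on how close their roots are. Claim #2 supplies them through a quantitative form of Hensel lifting. Claim #3 uses block diagonalization (Wasow, 1965), exponentially accurate truncation in the spirit of Neishtadt (1984), and the discrete Levinson argument of Benzaid and Lutz (1987). Fit combines matching pursuit (Mallat & Zhang, 1993) with the random radii used to partition metric spaces (Bartal, 1996). The deletion rule in Cut follows van Hoeij (2002).

## 5 CONCLUSION

We proved that a linear recurrence with polynomial coefficients satisfying (1) can be identified in polynomial time from $N^\varepsilon\,\mathrm{poly}(s)$ uniformly selected exact terms, for every fixed $\varepsilon>0$. The examples need not be adjacent, display their derivations, or include a base case. The constants in the proof are large, and we have not implemented the algorithm.

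Three questions remain open. We do not know whether $\mathrm{poly}(s,\log N)$ examples suffice in polynomial time; the present obstacle is the enumeration of phases. We also do not know whether exact prediction is possible with similar bounds under arbitrary distributions of indices. Finally, our proof assumes that every example is correct, and it would be useful to tolerate a small fraction of wrong ones.
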